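# Worst-Case Iteration Counts of Quasi-Newton DDP for Linear-Quadratic Hybrid Systems using the Tower of Hanoi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton versions of multi-shooting Differential Dynamic Programming (DDP) estimate the second-order derivatives of each segment from its first-order derivatives. In this work, we determine how many iterations this can cost. We consider full steps on linear-quadratic problems with $N$ segments, a fixed number $n\ge2$ of states, and a fixed number of controls. Of the segments, $J\le N/6$ are impacts. The others have invertible state–costate maps for both the true and the estimated Hessians. The worst-case iteration count is then

$$\Theta\big(\log^{2n}N+J\log^{2n-1}(2N/J)\big).$$

The upper bound holds for every symmetric update that keeps all past secant equations. The lower bound holds for every such update that meets two further conditions, including the Symmetric Rank-One (SR1) update. Both follow from a Tower of Hanoi played by the iterates along the time axis. With at least two controls, we also construct smooth problems on which SR1 has the error order of a frozen Hessian for $\Omega(\log^nN+J)$ iterations after an exact evaluation. Finally, on nondegenerate smooth problems, a regularized update improves on the frozen-Hessian error bound once the refresh period exceeds our upper bound.

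## I. Introduction

DDP [1] converges quadratically, but it needs Second-Order (SO) derivatives of the dynamics. One line of work makes these cheaper for rigid-body systems [2], [3]. Another estimates them from First-Order (FO) derivatives. Pellegrini and Russell [4] applied Quasi-Newton (QN) updates to the SO State-Transition Matrix (STM) of each segment. Singh et al. [5] used this approach for a bounding quadruped with impacts, restoring the exact SO STM every $p$ iterations (QNp). They reported speedups of up to ten over full DDP for $p=50$ and $p=100$.

Segment-wise updates also appear in the multiple-shooting method of Bock and Plitt [6]. Griewank and Toint [7] proved local superlinear convergence of partitioned updates. Conn et al. [8] for SR1, and Hespanhol and Quirynen [9] for block-wise updates, proved convergence of the estimated matrices when the steps are uniformly linearly independent. Griewank et al. [10] obtained an optimal order without that assumption for an unpartitioned method. A frozen Hessian gives order $p+1$ per cycle [11], and Zhang et al. [12] give global lower bounds for periodic Hessian evaluation on general convex functions.

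These results do not say how the learning time depends on the horizon or on the impacts. On a quadratic problem, independent steps reveal all segment Hessians after a number of iterations that does not depend on $N$. However, the steps are dictated by the problem. Without independence, the best bound we know of is $O(N)$, from the dimension count behind the termination of SR1 [13, Sec. 6.2].

### A. Contributions

The first contribution is the worst-case count, up to constant factors, for linear-quadratic (LQ) problems of fixed dimension under the assumptions of Sec. II. It is polylogarithmic in $N$ without impacts, and linear when a fixed fraction of the segments are impacts (Secs. III–IV). The second contribution is a pair of bounds on the refresh period at which updating begins to help on smooth problems (Sec. V).

The upper bound adapts the halving argument of Szegedy [14] and Chen and Shen [15] for the multi-peg Tower of Hanoi. The constructions adapt the Frame–Stewart recursion [16]. To our knowledge, the reduction from secant updates to this puzzle is new, as is the symplectic version of the puzzle that gives the exponent $2n$.

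## II. Quasi-Newton Multi-Shooting DDP

We consider states $x_t\in\mathbb R^n$ and controls $u_t\in\mathbb R^m$, with $z_t=(x_t,u_t)$ and $d=n+m$. For a given $x_0$, the problem is

$$\min\ \sum_{t=0}^{N-1}\ell_t(z_t)+\ell_N(x_N),\qquad x_{t+1}=f_t(z_t).\tag{1}$$

Until Sec. V, $f_t$ is affine with Jacobian $F_t=[A_t\ B_t]$, and $\ell_t$ is quadratic with Hessian $H_t$. If the accumulated cost is appended as an extra state, $H_t$ is the only nonzero part of the SO STM.

The method has exact FO derivatives and knows $H_N$. For $t<N$ it uses estimates $W_t^k$ of $H_t$. The iterate $z^k$ minimizes the model built at $z^{k-1}$ from $W^{k-1}$, subject to the dynamics. For affine dynamics, this is the full DDP step for any division into exactly linked shooting legs. We assume that (1) and all its models have positive definite reduced Hessians.

### A. Secant Updates

The secant pairs of segment $t$ are $s_t^k=z_t^k-z_t^{k-1}$ and $y_t^k=\nabla\ell_t(z_t^k)-\nabla\ell_t(z_t^{k-1})$. We omit $t$ when it is fixed. Ref. [5] does not write out its update formula, so we treat a class of them.

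An update is *hereditary* if, on LQ problems, $W^k$ is symmetric and $W^ks^j=y^j$ for $1\le j\le k$. It is *standard* if it also meets two further conditions:

- **(U1)** It is a function of $W^0$ and the pairs of its own segment. It leaves $W$ unchanged when $W$ already satisfies the newest secant equation.
- **(U2)** Suppose that $W^0=I$ and the pairs come from a Hessian $I+E$, with $E$ small and of rank one. Then the first changed matrix is $I+O(\|E\|)$. It is continuous in such pairs while the index of the change and the rank of the steps stay fixed.

The SR1 update is

$$W^k=W^{k-1}+\frac{gg^\top}{g^\top s^k},\qquad g=y^k-W^{k-1}s^k,\tag{2}$$

with no change if $g=0$. It is hereditary whenever it is defined [13], and in (U2) it returns $I+E$. The multisecant Powell update [17] gives $W^k=H+\Pi(W^0-H)\Pi$, where $\Pi$ projects onto the orthogonal complement of the steps. Both updates are standard.

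### B. Error Dynamics and Impacts

Let $z^*$ solve (1). Write $e_t^k=z_t^k-z_t^*$, with state part $\xi_t^k$, and let $\pi_t^k$ be the error in the costate of the model that produced $z^k$. Subtracting the optimality conditions gives, for $k\ge1$,

$$H_te_t^k+r_t^k+F_t^\top\pi_{t+1}^k-(\pi_t^k,0)=0,\qquad \xi_{t+1}^k=F_te_t^k,\tag{3}$$

$$r_t^k=(W_t^{k-1}-H_t)s_t^k,\qquad \xi_0^k=0,\qquad \pi_N^k=H_N\xi_N^k.\tag{4}$$

These equations determine the iterates uniquely.

Set $r=0$ and suppose that $H_{uu}$ and $\hat A=A-BH_{uu}^{-1}H_{ux}$ are invertible. Marking the right end of the segment by $+$, we can eliminate the control:

$$\xi^+=\hat A\xi-BH_{uu}^{-1}B^\top\pi^+,\qquad \pi=(H_{xx}-H_{xu}H_{uu}^{-1}H_{ux})\xi+\hat A^\top\pi^+.$$

The pair $(\xi,\pi)$ at either end therefore determines the whole solution of (3). We call the resulting invertible linear map between the ends the *transport*. For two solutions, $e'^\top He=\xi'\cdot\pi-\xi'^+\cdot\pi^+$. Since $H$ is symmetric, the transport preserves the symplectic form

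$$\omega\big((\xi',\pi'),(\xi,\pi)\big)=\pi'\cdot\xi-\xi'\cdot\pi.$$

A segment is *regular* if the two invertibility conditions hold for $H_t$ and for every $W_t^k$. Every other segment is counted as an *impact*. A flow segment of short duration $\Delta t$ has $A=I+O(\Delta t)$ and $B=O(\Delta t)$, so it is regular if $H_{uu}^{-1}H_{ux}$ and $W_{uu}^{-1}W_{ux}$ stay bounded. A plastic impact has $B=0$ and singular $A$. A *phase* is a maximal run of regular segments.

## III. Upper Bound on the Iteration Count

### A. Iterates as Discs

We regard iterate $k$ as disc number $k$, located at $P_k(t)=(\xi_t^k,\pi_t^k)\in\mathbb R^{2n}$. Earlier iterates are smaller discs. Disc $k\ge1$ *moves* on segment $t$ if $r_t^k\ne0$, and *rests* there otherwise. If it rests on every segment, then $z^k=z^*$.

**Lemma 1.** For a hereditary update, at most $d$ discs move on any segment. On a regular segment, a moving disc lies outside the affine hull of the smaller resting discs at both ends.

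*Proof.* The matrix $W^{k-1}-H$ annihilates $s^1,\dots,s^{k-1}$. So $r^k\neq0$ requires $s^k$ to leave their span, which can happen at most $d$ times.

Suppose that $P_k=\sum\alpha_jP_j$ at one end, where $\sum\alpha_j=1$ and the discs $j<k$ in the sum rest. Put $\Delta=e^k-\sum\alpha_je^j$. Then $\Delta-s^k$ is a combination of earlier steps, so $r^k=(W^{k-1}-H)\Delta$. Hence $\Delta$, with the same combination of costates, solves (3) with $W^{k-1}$ in place of $H$ and with $r=0$. This solution vanishes at one end. Regularity gives $\Delta=0$, and so $r^k=0$. ∎

As in the Tower of Hanoi, a disc can thus move only when the smaller discs are out of its way at both ends of the move.

### B. Counting the Moving Discs

Consider finitely many ordered discs, each carrying a vector. In each round at most $d$ discs move, and the others keep their vectors. We use one of two rules, the second of which is needed only in Sec. V.

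- **Rule A**, in dimension $\nu+1$: before and after the round, the vector of a moving disc is outside the span of the smaller resting discs.
- **Rule B**, in dimension $\nu$: if disc $k$ moves and disc $k-1$ rests, the vector of disc $k-1$ is outside the span of the resting discs smaller than it.

Let $\beta_\nu(h)=\sum_{i=0}^{\nu}\binom hi$, with $\beta_{-1}=0$.

**Lemma 2.** Under either rule, the following hold for a play of at most $2^h$ rounds.

1. At most $d\beta_\nu(h)$ discs ever move.
2. At most $d\beta_{\nu-1}(h)$ of them are larger than a given disc that never moves. Under Rule A, the given disc must have a nonzero vector.

*Proof.* We use induction on $\nu$ and then on $h$.

For (2) under Rule A, discard the given disc and all smaller ones, and take the quotient by its vector. Under Rule B, let $k$ be the smallest moving disc larger than the given one. Disc $k-1$ never moves and has a nonzero vector, so we do the same with it. In both cases the remaining discs obey the same rule with $\nu-1$, and (1) applies. If $\nu=0$, no larger disc can move.

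For (1), the case $h=0$ is immediate. Under Rule A, a disc whose vector is ever zero never moves, and we discard it. Split the play into two halves of at most $2^{h-1}$ rounds. If one half moves every disc, induction applies.

Otherwise, let $k_1$ and $k_2$ be the smallest discs that rest throughout each half, with the halves named so that $k_1\ge k_2$. A disc that moves only in half 2 is larger than $k_2$. Using (1) for half 1 and (2) for half 2, the total is at most

$$d\beta_\nu(h-1)+d\beta_{\nu-1}(h-1)=d\beta_\nu(h).\qquad∎$$

### C. Extension for Impacts

Suppose there are $J$ impacts and the phases have lengths $N_i$. Define

$$\bar K=d\Big[\beta_{2n}(\lceil\log_2N\rceil)+\sum_i\beta_{2n-1}(\lceil\log_2N_i\rceil)+J\Big].\tag{5}$$

**Theorem 1.** In the LQ setting of Sec. II, every hereditary update reaches $z^*$ within $\bar K+1$ iterations. For fixed $n,m$ and $N\ge2$,

$$\bar K=O\big(\log^{2n}N+J\log^{2n-1}(2N/J)\big),$$

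where the second term is zero for $J=0$.

*Proof.* Within a phase, use the transports to pull all positions back to its first node. Resting discs then stay fixed. By Lemma 1, the nonzero vectors $(1,P_k)$ obey Rule A with $\nu=2n$.

By Lemma 2, the discs that move in phase $i$ consist of an initial run $1,2,\dots$ of length at most $d\beta_{2n}(\lceil\log_2N\rceil)$, and at most $d\beta_{2n-1}(\lceil\log_2N_i\rceil)$ others. The initial runs of different phases are nested, and each impact moves at most $d$ discs. So one of the first $\bar K+1$ discs never moves.

The estimate follows from Jensen's inequality, since there are at most $J+1$ phases and $x\mapsto\log^{2n-1}(c+x)$ is concave for large $c$. ∎

## IV. Worst-Case Optimization Problem

We first plan a play that moves many discs, and then build one segment for each move. The initial guess is included as disc 0. It only has to satisfy the dynamics, so we give it an auxiliary costate and let it move freely.

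### A. Shifting a Tower

For disc $k\ge1$, define

$$U=\operatorname{span}\{P_j-P_0:j<k\},\qquad q=P_k-P_0,\qquad D=\operatorname{dist}(q,U).$$

Let $U^\omega$ be the $\omega$-orthogonal complement of $U$. A *$(\gamma,\eta)$-move* replaces $P_k$ by $P_k+v$, where

$$0\ne v\in U^\omega,\qquad |v|\le\eta D,\qquad |\omega(v,q)|\ge\gamma|v|D.\tag{6}$$

These conditions are invariant under dilations.

*1) A single disc.* Let $\delta\in U^\omega$ and $\lambda>0$ satisfy $2|\delta|\le\lambda\le D/2$. Choose a unit vector $a\in U^\omega$ with $\omega(a,q)=D$. Move the disc by $\lambda a$ and then by $\delta-\lambda a$. The second move has length in $[\lambda/2,3\lambda/2]$, starts at a distance in $[D/2,3D/2]$, and satisfies

$$|\omega(\delta-\lambda a,\ q+\lambda a)|\ge\lambda D-\lambda D/2-\lambda^2/2\ge\lambda D/4.$$

So two $(1/9,\,3\lambda/D)$-moves shift the disc by $\delta$. We make both moves even if $\delta=0$.

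*2) Several discs.* A *tower* is a set of consecutive discs at one point. Call $(U,q)$ *proper* if $q\notin U$ and $\omega$ is nondegenerate on whichever of $U$ and $U+\langle q\rangle$ has even dimension. This is an open condition.

**Lemma 3.** Let $\eta>0$, and consider a tower of $L=\binom{h+\nu}{\nu}$ discs whose smallest disc is $k$.

(a) Suppose $k\ge1$, $(U,q)$ is proper, and $\nu=2n-1-\dim U$. Then there is $\rho>0$, uniform near $(U,q)$, such that the tower can be shifted by any $\delta\in U^\omega$ with $|\delta|\le\rho$.

(b) If $k=0$ and $\nu=2n$, the tower can be shifted by any $\delta$.

The shift takes at most $2^{\nu+1}3^hL$ moves. Each is a $(1/9,\eta)$-move or a move of disc 0. Every disc of positive index in the tower moves, and no disc outside the tower does.

*Proof.* If $h=0$ or $\nu=0$, there is only one disc, and this case was treated above. Otherwise, split the tower into a small part with parameters $(h-1,\nu)$ and a large part with parameters $(h,\nu-1)$, and use induction.

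For (a), choose $a\in U^\omega$ as follows, and put $U_\pm=U+\langle q\pm a\rangle$.

- If $\dim U$ is even, take $\omega(a,q)\ne0$. Then $\omega$ is nondegenerate on $U+\langle q,a\rangle$.
- If $\dim U$ is odd, it is at most $2n-3$. Take $a\ne0$ in $(U+\langle q\rangle)^\omega$. Then $U_\pm$ has the same Gram matrix for $\omega$ as $U+\langle q\rangle$.

In both cases, $q$ and $a$ are independent modulo $U$, and the pairs $(U_\pm,q)$ are proper. Also $U_+\cap U_-=U$, so $U^\omega=U_+^\omega+U_-^\omega$.

Scale $a$ to be less than a quarter of the radius $\rho$ of the small part, and small enough to stay where that radius is valid. Write $\delta=\delta_++\delta_-$, with $\delta_\pm\in U_\pm^\omega$ linear in $\delta$. For small $\delta$, induction permits these five shifts:

1. the small part by $a$;
2. the large part by $\delta_+$;
3. the small part by $-2a$;
4. the large part by $\delta_-$;
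5. the small part by $a+\delta$.

For a nearby pair, replace $a$ by its orthogonal projection onto the new $U^\omega$. The independence and nondegeneracy conditions persist, and the splitting of $\delta$ stays bounded. This gives the uniformity of $\rho$.

For (b), shift the small part by some $a\ne0$, the large part by $\delta$, and the small part by $\delta-a$. The large part sees the proper pair $(0,-a)$. By dilation, (a) applies to it when $|a|$ is large.

The number of moves obeys $T(h,\nu)\le3T(h-1,\nu)+2T(h,\nu-1)$, with $T\le2$ for one disc. This gives the stated bound. ∎

### B. One Segment for Each Move

**Lemma 4.** Fix a standard update with $W^0=I$. Take positions $P_j$ at the right end of a segment. Let $v$ be a move of disc $k$, where either $k=0$ or $v$ is a $(\gamma,\eta)$-move with $\eta/\gamma^2$ sufficiently small. Then there are a regular segment and errors $e^j$ such that:

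- $A=I$, $\|B\|\le1$, and the cost is $\frac12z^\top Hz$, with $H=I$ for $k=0$ and $H=I+O(\eta/\gamma)$ otherwise.
- Eq. (3) holds for all $j\ge1$ with the $r^j$ produced by the update, and $e^0$ satisfies the dynamics. Each $W^j$ equals $I$ or $H$.
- The positions at the left end are $R(P_k+v)$ for disc $k$ and $RP_j$ for the others, where $R$ is symplectic and $\|R\|\le8$.

*Proof for SR1.* Put $a=(a_\xi,a_\pi)=v/|v|$ and

$$B=[a_\xi\ 0\ \cdots\ 0],\qquad \kappa=1+a_\xi\cdot a_\pi,\qquad w=(a_\pi,\kappa,0,\dots,0)\in\mathbb R^d.$$

For a scalar $\theta$ and $P=(\xi^+,\pi^+)$, consider the equations $e+\theta w+F^\top\pi^+=(\pi,0)$ and $\xi^+=Fe$. In their solution, only the first control $u_1$ can be nonzero, and

$$u_1=-a_\xi\cdot\pi^+-\kappa\theta,\qquad \xi=\xi^+-a_\xi u_1,\qquad \pi=\pi^++\xi+\theta a_\pi.$$

Let $R_0$ be the map $P\mapsto(\xi,\pi)$ for $\theta=0$. It is a product of two shears, so $\|R_0\|\le4$. Substitution gives

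$$(\xi,\pi)=R_0(P+\theta a),\qquad w\cdot e=\omega(a,P)-\kappa\theta.\tag{7}$$

If $k=0$, take $H=I$, with $\theta=|v|$ for disc 0 and $\theta=0$ for the others. This case works for every standard update. If $k\ge1$, take

$$\tau=-\frac{|v|}{\omega(a,q)},\qquad \sigma=\frac{\tau}{1-\kappa\tau},\qquad H=I+\sigma ww^\top.$$

By (6), $|\tau|\le\eta/\gamma$. Define $e^j$ using $\theta_j=\tau\omega(a,P_j)$ for $j\ne k$, and $\theta_k=\theta_{k-1}$. Since $a\in U^\omega$, (7) gives

$$\sigma\,w\cdot e^j=\theta_j\ \ (j\ne k),\qquad w\cdot s^j=0\ \ (j<k),\qquad w\cdot s^k=\omega(a,q)\ne0.\tag{8}$$

Thus SR1 keeps $W^j=I$ for $j<k$ and returns $W^k=H$. The only nonzero $r^j$ is $r^k=-\sigma(w\cdot s^k)w$. For every $j\ge1$ we get $He^j+r^j=e^j+\theta_jw$, which verifies (3).

The transport is $RP=R_0(P+\tau\omega(a,P)a)$. Disc $k$ arrives at $R_0(P_k+\tau\omega(a,P_0)a)$, which equals $R(P_k+v)$.

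*Proof for any standard update.* We let the update choose the true Hessian, and correct the move by a fixed-point argument. Consider the ball

$$\mathcal B=\{\tilde v\in U^\omega:|\tilde v-v|\le\gamma|v|/2\}.$$

Each $\tilde v\in\mathcal B$ is a $(\gamma/3,3\eta/2)$-move. Apply the construction above to it, obtaining $\tilde H$, $\tilde R$ and $e^0,\dots,e^k$. Feed these $k$ pairs to the given update. It keeps $I$ until the last pair, and then returns some $H=I+O(\eta/\gamma)$.

Use the cost with gradient $\tilde He^0+H(z-e^0)$. By heredity, this equals $\tilde Hz$ at $e^0,\dots,e^k$. So the pairs, the vectors $r^j$ and the optimality equations of these discs are unchanged. All larger discs rest, by (U1). Let $R'$ be the affine transport of the new cost. Discs $j\ne k$ arrive at $R'P_j$, and disc $k$ arrives at $R'(P_k+v')$ for some $v'$. This vector has three properties.

1. *It lies in $U^\omega$.* The affine symplectic map $R'^{-1}\tilde R$ fixes $P_0,\dots,P_{k-1}$ and sends $P_k+\tilde v$ to $P_k+v'$. Hence $v'-\tilde v\in U^\omega$.

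2. *It satisfies $|v'-\tilde v|=O(\eta/\gamma)|v|$.* The displacement caused by $r^k$ is linear in $r^k$, with coefficients that are smooth in the Hessian. Both constructions have the same $r^k=O(|v|)$.

3. *It is continuous in $\tilde v$.* By (U2), it suffices to show that the rank of the steps is constant. The steps before $s^k$ span the image of $U$ under the map $P\mapsto e$ for $\theta=0$. Every $(0,\pi)\in U$ has $a_\xi\cdot\pi=0$, so the kernel on $U$ is $U\cap\{\xi=0\}$ for all $\tilde v$. By (8), $s^k$ adds one dimension.

For small $\eta/\gamma^2$, the map $\tilde v\mapsto v+\tilde v-v'$ therefore sends $\mathcal B$ continuously into itself. Brouwer's theorem gives a $\tilde v$ with $v'=v$.

Finally, subtract from every disc the resting solution whose right end is zero. This preserves the steps, makes the cost $\frac12z^\top Hz$, and replaces $R'$ by its linear part. Regularity and the norm bound hold because $H$ is close to $I$. ∎

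Any plan from Lemma 3 can now be realized backward in time. During a plan of at most $T$ moves, the actual positions are the planned ones multiplied by a symplectic matrix. This matrix and its inverse have norm at most $8^T$. A planned $(1/9,\eta)$-move is thus an actual $(64^{-T}/9,\,64^T\eta)$-move. Since the bound $T$ does not depend on $\eta$, Lemma 4 applies when $\eta$ is small.

### C. Problem Set-up & Solution

**Theorem 2.** Fix $n\ge2$, $m\ge1$ and a standard update. For all large $N$ and $0\le J\le N/6$, there are an LQ problem with $N$ segments and exactly $J$ impacts, and a feasible initial guess, for which the method needs

$$\Omega\big(\log^{2n}N+J\log^{2n-1}(2N/J)\big)$$

iterations. Here $W_t^0=I$, every $H_t$ is as close to $I$ as desired, and every impact is an orthogonal projection of rank $n-1$. For $J=0$, the result also holds with $n=1$.

*Proof.* Let $L_0=\binom{h+2n}{2n}$, $L_1=\binom{h'+2n-1}{2n-1}$ and $K=L_0+JL_1$. Divide discs $0,\dots,K-1$ into a base of $L_0$ discs followed by $J$ blocks of $L_1$ discs. Take $\ell_N=\frac12|x|^2$ and place all discs at the origin at time $N$. We work backward in time, treating the largest block first.

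Suppose the current block is $k,\dots,k+L_1-1$. Assume that it shares a point $(\xi^+,\pi^+)$ with all smaller discs, and that all larger discs are at the origin. Choose a unit vector $\zeta\perp\xi^+$, and insert an impact with $A=I-\zeta\zeta^\top$, $B=0$ and $H=I$. Eq. (3) allows each disc at the shared point to have any left position of the form

$$o+\alpha(\zeta,\zeta),\qquad o=(\xi^+,\ \xi^++A\pi^+),\quad\alpha\in\mathbb R.\tag{9}$$

Put the block at $o$, give all smaller discs one large value of $\alpha$, and leave the larger discs at the origin. The block now sees $U=0$ and $q=-\alpha(\zeta,\zeta)$. By Lemma 3(a) and dilation, it can be shifted to the origin. Realize this shift by Lemma 4. The smaller discs still share one point, so the assumption holds for the next block.

After the last block, shift the base to the origin by Lemma 3(b), and set $x_0=0$. All discs satisfy the boundary conditions in (4). By uniqueness, the constructed errors are the iterates of the method, with $z^*=0$. Disc $K-1$ moves, so $s^{K-1}\ne0$. An optimal iterate is followed only by zero steps, so at least $K-1$ iterations are needed.

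The base uses $O(4^h)$ segments. Each block with its impact uses $O(4^{h'})$ segments, and just three if $h'=0$. Choose $h$ and $h'$ as large as possible with at most $N/2$ segments for the base and $N/2$ for the blocks. Then $h=\Omega(\log N)$ and, if $J\ge1$, $h'+1=\Omega(\log(2N/J))$. Fill the end of the horizon with segments having $A=I$, $B=0$ and $H=I$. ∎

Theorems 1 and 2 match, so no standard update improves the worst case of SR1 by more than a factor depending on $n$ and $m$.

## V. Limits of Quasi-Newton Approximation

A cycle of QNp starts from exact SO derivatives. From an error $\varepsilon$, keeping them frozen gives an error $O(\varepsilon^{p+1})$ after $p$ steps, while Newton's method gives $O(\varepsilon^{2^p})$ [11, Ch. 5]. We now ask how large $p$ must be before updating improves on the first bound. In this section, constants may depend on $N$ and $p$, but not on $\varepsilon$.

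### A. Periods with No Gain

**Theorem 3.** Let $n,m\ge2$ and $h,h',J\ge0$. Put $L_0=\binom{h+n}{n}$ and $L_1=\binom{h'+n-1}{n-1}$, and suppose

$$N\ge2^{h+1}L_0+J(1+2^{h'+1}L_1).$$

For every small $\varepsilon>0$, there are a problem and an initial guess, both depending on $\varepsilon$, with the following properties. The dynamics are linear and bounded, with $J$ impacts. The costs are smooth, with Hessians $I+O(\varepsilon)$ and third derivatives $O(1)$. Full-step SR1, started from the exact Hessians, gives

$$\|z^k-z^*\|=\Theta(\varepsilon^{k+1})\qquad\text{for }0\le k\le L_0+JL_1-2.$$

*Proof.* We repeat Sec. IV with every move of disc $k$ of size $O(\varepsilon^{k+1})$.

*1) Towers.* Let $\Lambda$ be an $n$-dimensional subspace on which $\omega$ vanishes, with orthonormal basis $b_1,\dots,b_n$. Consider a tower of $L=\binom{h+\nu}{\nu}$ discs starting at disc $k$, and put $j=n-\nu$. For $k=0$, let $j=0$. For $k\ge1$, assume that exactly $j$ of the differences $P_i-P_{i-1}$ with $i\le k$ are nonzero, including the one with $i=k$. Assume also that the $l$-th of these lies in $\Lambda$ and equals $-\varepsilon^i(b_l+O(\varepsilon))$.

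We claim that the tower can be shifted by any $\delta\in\Lambda$ of size $O(\varepsilon^{k+L})$. For a single disc $k\ge1$, we have $\delta\in U^\omega$ and $D=\Theta(\varepsilon^k)$. Taking $\lambda=\max(2|\delta|,\varepsilon^{k+1})$ gives two $(1/9,O(\varepsilon))$-moves. Disc 0 moves freely.

For several discs, split as in Lemma 3, and let $k'$ be the first disc of the large part. Shift the small part by $a=\varepsilon^{k'}b_{j+1}$, the large part by $\delta$, and the small part by $\delta-a$. Each call meets the assumptions. The count obeys $T(h,\nu)\le2T(h-1,\nu)+T(h,\nu-1)$, so $T\le2^{h+1}L$.

*2) Impacts.* In (9), take $b_1=(\zeta,\zeta)/\sqrt2$ and put the smaller discs at $o+\varepsilon^kb_1$. Since $\omega(b_1,o)=0$, we may choose $\Lambda$ to contain $b_1$ and $o$. Inductively $o=O(\varepsilon^{k+L_1})$, so the block can be shifted to the origin. The base is then at a point of size $O(\varepsilon^{L_0})$, and we shift it using a $\Lambda$ that contains this point.

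*3) Errors.* The SR1 case of Lemma 4 gives an LQ problem with $H_t=I+O(\varepsilon)$. Disc $k$ is always $O(\varepsilon^{k+1})$, and so is each $\theta_k$. Hence $e^k=O(\varepsilon^{k+1})$. On a segment where disc $k+1$ moves, (6) and (8) give $|w\cdot(e^{k+1}-e^k)|=\Omega(\varepsilon^{k+1})$. Therefore $\|e^k\|=\Theta(\varepsilon^{k+1})$ in the stated range.

*4) Exact initial Hessians.* The second control has not been used. Set it to $\varepsilon$ on every segment of $z^0$. It is decoupled from the other variables, so the later iterates do not change. Let $\chi$ be smooth, supported in the unit ball, and equal to 1 near zero. Add to $\ell_t$ the term

$$\tfrac12\,\chi\big(2(z-z_t^0)/\varepsilon\big)\,(z-z_t^0)^\top(I-H_t)(z-z_t^0).$$

Its $i$-th derivatives are $O(\varepsilon^{3-i})$. It vanishes near the origin and near every later iterate. At $z_t^0$ it preserves the gradient and makes the Hessian equal to $I$. So $W^0=I$ is now exact, and the run and the minimizer are unchanged. ∎

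The quadruped of Ref. [5] has $n=14$, $m=4$ and two impacts. With $h=2$ and $h'=0$, Theorem 3 gives problems of these dimensions, with 966 segments, on which SR1 gains no order for any $p\le120$. This range includes QN50 and QN100.

### B. Periods with a Guaranteed Gain

Now let $f_t$ and $\ell_t$ be $C^3$ near a solution $z^*$ with positive definite reduced Hessian. Let $H_t$ be the segment Hessians of the Lagrangian at $z^*$. Define impacts and $\bar K$ using these matrices alone.

Let $\mathcal T_t^k$ estimate the SO derivative of $(f_t,\ell_t)$, with $\mathcal T_t^0$ exact at $z^0$. The matrix $W_t^k$ is its contraction with a costate estimate whose error is $O(\|e^k\|)$. The next iterate solves the LQ model at $z^k$, up to an $O(\|e^k\|^2)$ correction that allows for a nonlinear forward pass.

Write $Y_t^j$ for the change in the FO derivative of $(f_t,\ell_t)$ along $s_t^j$. We choose $\mathcal T_t^k$, symmetric in its derivative indices, to minimize

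$$\|\mathcal T-\mathcal T_t^0\|^2+\frac1{\|s^1\|}\sum_{j=2}^k\frac{\|\mathcal Ts_t^j-Y_t^j\|^2}{|s_t^j|^2}.\tag{10}$$

Here $s^1$ is the first step over the whole horizon, and terms with $s_t^j=0$ are omitted.

**Theorem 4.** For the update (10) and any $p\ge\bar K+2$, we have $\|e^p\|=o(\varepsilon^{p+1})$ as $\varepsilon=\|e^0\|\to0$.

*Proof.* By Taylor's theorem, (3) and (4) hold up to terms $O(\|e^{k-1}\|^2)$. In particular, $e^1=O(\varepsilon^2)$ and $\|s^1\|=\Theta(\varepsilon)$.

Suppose $e^j=O(\varepsilon^{j+1})$ for $j\le k$. At the true tensor for $z^*$, each residual in (10) is $O(\varepsilon^2)|s_t^j|$, and the objective is $O(\varepsilon^2)$. The minimizer does at least as well, so

$$W_t^k-H_t=O(\varepsilon),\qquad (W_t^k-H_t)s_t^j=O(\varepsilon^{3/2})|s_t^j|\quad(2\le j\le k).\tag{11}$$

The optimality system at $z^*$ is nonsingular, so $e^{k+1}$ and $\pi^{k+1}$ are $O(\varepsilon^{k+2})$. This completes the induction.

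From any sequence of initial guesses tending to $z^*$, extract a subsequence on which $e^k/\varepsilon^{k+1}\to c^k$, $(W^k-H)/\varepsilon\to E^k$, and the scaled costate errors converge. For $k\ge2$, the Taylor terms vanish in the limit. So $c^k$ satisfies (3) and the boundary conditions, with

$$r_t^k=-E_t^{k-1}c_t^{k-1}.$$

By (11), $E_t^{k-1}$ annihilates $c_t^1,\dots,c_t^{k-2}$. Disc $k$ can therefore move only if $c_t^{k-1}$ leaves their span, and at most $d$ discs move on a segment.

On a regular segment, $c_t^j$ is the same linear function of position for all resting discs. Hence discs $2,\dots,p$, pulled back by the transports, obey Rule B with $\nu=2n$ in each phase. The count in Theorem 1 shows that at most $\bar K$ of them move. Thus $c^k=0$ for some $k\le p$, and the formula for $r$ makes all later limits zero. So $c^p=0$ on every such subsequence. ∎

## VI. Conclusions

In this paper, the worst-case iteration count of standard segment-wise QN updates on LQ problems of fixed dimension was determined up to constant factors. Invertible segments force the iterates to follow a Tower of Hanoi, which limits the count to $O(\log^{2n}N)$. An impact can merge two towers in one segment, so the count grows at least linearly with the number of impacts.

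The examples are nongeneric and are not rigid-body models. Trust regions and Augmented Lagrangian iterations are also outside the analysis. The results thus limit what QNp can guarantee, and do not conflict with the speedups measured in Ref. [5].

For smooth problems, we have not located the exact period at which updating begins to help. Theorems 3 and 4 concern different updates, and without impacts their periods grow as $\log^nN$ and $\log^{2n}N$, respectively.
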